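# A replica threshold for estimating all Weyl observables on powers of a quantum state

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controlled shift on $t$ copies of a state $\rho$ turns a single-copy measurement into a measurement of $\rho^t$. Some families of observables can be learned efficiently only by measuring several copies jointly, and it is then unclear how the two replica costs combine. Here we settle this question for the Weyl observables $W$ of $n$ qudits of dimension $q$, where direct composition takes $qt$ replicas. For $t\ge2$, estimating all $\mathrm{tr}(W\rho^t)$ from polynomially many samples requires exactly $\max\{t,q\}$ replicas if $q$ is even, and exactly $\max\{t,\min\{q+t-1,2q\}\}$ if $q$ is odd. We also find the optimal sample complexity for every fixed replica number at or above the threshold. For qubits and $t\ge4$, we give a polynomial-time protocol for arbitrary Pauli lists that uses the optimal $t$ replicas.

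---

Joint measurements on several replicas of a quantum state serve two purposes. The first is to reach nonlinear functions. The value $\mathrm{tr}(O\rho^t)$, which underlies virtual distillation [1,2], is measured by a swap test on $t$ replicas [3], and fewer replicas generally lead to an exponential sample cost [4]. The second is to overcome incompatibility. All Pauli observables of $n$ qubits can be learned from polynomially many samples with two replicas, but not with one [5–7]. For the Weyl observables of $q$-dimensional qudits, $q$ replicas suffice, and they were shown to be necessary when $4\nmid q$ [8].

Zhou and Liu [9] introduced a hybrid framework in which a controlled shift on $t$ replicas is followed by a randomized measurement of one of them. It produces classical shadows [10] of $\rho^t$ with essentially the single-copy variance; see also Ref. [11]. These are efficient for local or low-rank observables, but not for Weyl operators of large weight. Feeding the output of their circuit into the $q$-replica protocol removes this restriction at the price of $qt$ replicas. Recently, Chen, Zheng, Wang and Chen [12] showed that for qubits $t$ replicas already suffice when $t\ge2$. One might therefore expect the two costs to combine as their maximum in every dimension.

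Here we determine how they combine. The maximum is correct for even $q$, but it is too small for odd $q$ whenever $2\le t<2q$. For qutrits, for instance, two replicas give any one value $\mathrm{tr}(W\rho^2)$ and three give all values $\mathrm{tr}(W\rho)$, yet four are needed for all values $\mathrm{tr}(W\rho^2)$. All proofs are in the Appendix.

*Signed states and Weyl observables.*—Let $d=q^n$ and $\omega=e^{2\pi i/q}$. For $u=(a,b)\in\mathbb Z_q^{2n}$, the Weyl operator is $W_u=X^aZ^b$, with $X$ and $Z$ the shift and clock operators. They satisfy $W_uW_v=\omega^{[u,v]}W_vW_u$ for the standard symplectic form. The task is to estimate

$$o_t(u)=\mathrm{tr}(W_u\rho^t)\tag{1}$$

for all $u$, to additive error $\epsilon$, with success probability $0.9$. An $r$-replica protocol measures at most $r$ fresh copies in each round. It may use ancillas and choose its measurements adaptively, but it keeps only classical data between rounds. We write $N_r$ for the least number of copies with which such a protocol solves the task.

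We use two circuits. The circuit of Ref. [9] takes $t$ replicas and returns a sign and one register, whose sign-weighted average state is $\rho^t$. We call this a *signed copy*. A swap test that keeps both registers returns a sign and two registers with sign-weighted average $S_2\rho^{\otimes2}$, where $S_2$ is the swap. We call this a *signed pair*. Measuring $W_u\otimes W_u^\dagger$ on a signed pair estimates

$$w(u)=\mathrm{tr}(W_u\rho W_u^\dagger\rho),\tag{2}$$

which for qubits is accessible by Bell sampling [12,13].

For exponents $\tau_j\in\{0,\pm1\}$, of which $k$ are nonzero, the operators $V_u=\bigotimes_jW_u^{\tau_j}$ satisfy

$$V_uV_v=\omega^{k[u,v]}V_vV_u.\tag{3}$$

They can therefore be measured for all $u$ at once when $q$ divides $k$.

*Replica threshold.*—Define

$$R(q,t)=\begin{cases}\max\{t,\,q\},&q\text{ even},\\ \max\{t,\ \min\{q+t-1,\,2q\}\},&q\text{ odd}.\end{cases}\tag{4}$$

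**Theorem 1.** *Fix $q\ge2$, $t\ge2$ and $r\ge1$. There is an $\epsilon_0>0$ such that the following holds for all $\epsilon\le\epsilon_0$ and all large $n$.*

*(i) If $r<R(q,t)$, then $N_r=\Omega(2^{n/4})$.*

*(ii) If $r\ge R(q,t)$, then*

$$\Omega\big(\min\{n\epsilon^{-2\kappa},\,2^{n/4}\}\big)\le N_r\le O(n\epsilon^{-2\kappa}),$$

*where $\kappa=2q$ if $q$ is odd and $r<q+t-1$, and $\kappa=q$ otherwise.*

*The constants depend only on $q,t,r$.*

Theorem 1 is our main result, and Table I lists some values. For odd $q$ the threshold first grows with $t$, then stays at $2q$, and finally equals $t$. It is not monotone in $q$. There can also be a second transition, in the accuracy. For $q=3$ and $t=6$, the cost is exponential for $r\le5$, of order $n/\epsilon^{12}$ for $r=6,7$, and of order $n/\epsilon^6$ for every fixed $r\ge8$.

| $t$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
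| $q=2$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
| $q=3$ | 4 | 5 | 6 | 6 | 6 | 7 | 8 |
| $q=4$ | 4 | 4 | 4 | 5 | 6 | 7 | 8 |
| $q=5$ | 6 | 7 | 8 | 9 | 10 | 10 | 10 |
| $q=6$ | 6 | 6 | 6 | 6 | 6 | 7 | 8 |

TABLE I. The threshold $R(q,t)$. The first row is due to Refs. [4,12].

*Hybrid protocol at the threshold.*—The protocol first finds the labels that may matter, and then measures a signed copy against a known reference state. For qubits this structure, including the use of $w$ and of a random reference, is that of Ref. [12], which builds on the mimicking states of Refs. [6,7]. The new element is the choice of the screening function,

$$y(u)=\begin{cases}w(u)^{q/2},&q\text{ even},\\ o_t(u)\,w(u)^{(q-1)/2},&q\text{ odd},\ r\ge q+t-1,\\ w(u)^q,&q\text{ odd},\ r<q+t-1.\end{cases}\tag{5}$$

The three cases use $q/2$ signed pairs, one signed copy with $(q-1)/2$ signed pairs, and $q$ signed pairs. They take $q$, $q+t-1$ and $2q$ replicas, respectively. In each case the number of Weyl insertions is $\kappa$, a multiple of $q$, so one setting serves all $u$.

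**Algorithm 1.** Hybrid estimation of all Weyl observables.

1. Estimate every $y(u)$ to error $\epsilon^\kappa/3$. Let $\mathcal S$ be the set of labels whose estimate has modulus at least $2\epsilon^\kappa/3$.
2. Classically choose a distribution of states $\sigma$ such that $\beta_u:=\mathbb E|\mathrm{tr}(W_u\sigma)|^2\ge\epsilon^2/6$ for all $u\in\mathcal S$.
3. In each further round, draw $\sigma$ and prepare its complex conjugate $\bar\sigma$ next to a signed copy with sign $s$. Measure the commuting operators $W_u\otimes\overline{W}_u$, with outcomes $z_u$.
4. For $u\in\mathcal S$, output the average of $s\,z_u\,\mathrm{tr}(W_u\sigma)/\beta_u$. For other $u$, output $0$.

The parity dependence has a simple origin. Only terms whose number of Weyl insertions is a multiple of $q$ can reveal an unknown label. If $q$ is odd, any product of traces with exactly $q$ insertions contains a trace with an odd number of them. We construct states for which every such trace vanishes unless it uses at least $t-1$ further replicas. A protocol must then supply these replicas or move on to $2q$ insertions.

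*Application in quantum error mitigation.*—Virtual distillation reports $o_t(u)/o_t(0)$, usually on qubits. Ref. [12] gives two protocols for this setting. One uses $2t$ replicas in a fixed setting and returns the squares $o_t(u)^2$ for Hermitian Pauli operators. The other is adaptive, uses $t$ replicas and $O(tn/\epsilon^4)$ copies, and also returns the signs.

Theorem 1 shows that, for fixed $t$, the scaling $n/\epsilon^4$ cannot be improved with any fixed number of replicas, as long as $n\epsilon^{-4}\le2^{n/4}$. Lower bounds of this $\epsilon^{-4}$ type were known for $t=1$ [6,14]. The first protocol is optimal in a different sense.

**Proposition 1.** *Let $q=2$ and fix $t\ge2$. At a sufficiently small constant error, any nonadaptive protocol with at most $2t-1$ replicas needs $\Omega(2^{n/2})$ copies to estimate all magnitudes $|o_t(u)|$.*

Adaptivity thus halves the required replica number exactly.

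The $t$-replica protocol of Ref. [12] is only information-theoretic, as is step 2 above, and that work asks for a computationally efficient one. Li [14] recently gave a polynomial-time two-replica algorithm for the linear problem. Applied directly to signed copies, it takes $2t$ replicas. We reduce this number as follows.

**Theorem 2.** *Let $t\ge2$.*

*(a) For any list of $M\ge2$ Pauli operators on $n$ qubits, all values $\mathrm{tr}(P\rho^t)$ can be estimated to error $\epsilon$ with probability $0.9$ using $\max\{t,4\}$ replicas, $(t+\log^2M)\,\mathrm{poly}(1/\epsilon)$ copies and time $\mathrm{poly}(n,M,t,1/\epsilon)$. Only $\mathrm{poly}(1/\epsilon)$ rounds involve more than four replicas.*

*(b) For fixed $q$ and $t$, the full task (1) can be solved with $R(q,t)$ replicas, $\mathrm{poly}(n,1/\epsilon)$ copies and time polynomial in $1/\epsilon$ and in the number $q^{2n}$ of outputs.*

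For $t\ge4$, part (a) attains the replica number that a single Pauli operator already requires [4]. The reason is that the operators $\rho^{1/2}W_u\rho^{1/2}$ lie close to a subspace whose dimension does not depend on $n$. A few pivot operators approximately span all of them, and the expansion coefficients are determined by functions of degree two. The $t$-replica swap test is then needed only for the pivots.

*Concluding remarks.*—Nonlinearity and incompatibility each impose a replica cost, and for Weyl observables the combined cost is given by Eq. (4). Our lower bounds count all copies that are processed coherently, so they do not bound the register size of circuits with qubit resets [15]. We have not optimized the exponent $1/4$, and the powers of $1/\epsilon$ in Theorem 2 are large. For $t=2,3$, it remains open whether short Pauli lists can be handled in polynomial time with $t$ replicas and polylogarithmically many copies.

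---

# Appendix

Section A proves the upper bound of Theorem 1, and Sec. B proves the lower bounds. Section C proves Proposition 1, and Sec. D proves Theorem 2. Throughout, $a_u=\rho^{1/2}W_u\rho^{1/2}$, so that $\|a_u\|_2^2=w(u)\le1$.

## A. Performance of Algorithm 1

### 1. Screening

We have $o_t(u)=\mathrm{tr}(\rho^{t-1}a_u)$, and $\|\rho^{t-1}\|_2\le1$ for $t\ge2$. The Cauchy–Schwarz inequality gives $|o_t(u)|^2\le w(u)$. In all three cases of Eq. (5), it follows that

$$|o_t(u)|^\kappa\le|y(u)|\le w(u)^{\kappa/2}.$$

Measure $W_u$ on the signed copy, if there is one, and $W_u\otimes W_u^\dagger$ on each signed pair, but read out only the tensor product. By Eq. (3) this can be done for all $u$ at once. The outcome times the product of the signs is an unbiased estimator of $y(u)$ with modulus one.

By Hoeffding's inequality and a union bound, $O(n\epsilon^{-2\kappa})$ rounds complete step 1 with probability $0.99$. On this event, since $\kappa\ge2$,

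$$u\notin\mathcal S\ \Rightarrow\ |o_t(u)|<\epsilon,\qquad u\in\mathcal S\ \Rightarrow\ w(u)\ge\epsilon^2/3.\tag{A1}$$

### 2. Reference states and readout

Choose any density matrix $\rho'$ with $\mathrm{tr}(W_u\rho'W_u^\dagger\rho')\ge\epsilon^2/3$ for all $u\in\mathcal S$. This search uses no copies, and it has a solution because $\rho$ is one. For a centered complex Gaussian vector $g$ with covariance $\rho'$, Wick's formula gives

$$\mathbb E|\langle g|W_u|g\rangle|^2=|\mathrm{tr}(W_u\rho')|^2+\mathrm{tr}(W_u\rho'W_u^\dagger\rho'),\qquad \mathbb E\|g\|^4\le2.$$

Reweight the law of $g$ by $\|g\|^4$ and put $\sigma=|g\rangle\langle g|/\|g\|^2$. Then $\beta_u\ge\epsilon^2/6$ on $\mathcal S$.

In step 3, $\mathbb E[sz_u\mid\sigma]=o_t(u)\,\overline{\mathrm{tr}(W_u\sigma)}$. The estimator in step 4 is therefore unbiased. Its modulus and second moment are both at most $1/\beta_u$. By Bernstein's inequality and a union bound,

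$$O\Big(\frac{n}{\epsilon^2\min_{u\in\mathcal S}\beta_u}\Big)\tag{A2}$$

rounds suffice with probability $0.99$. This is $O(n\epsilon^{-4})$, and each round uses $t$ replicas. Together with Eq. (A1), this proves the upper bound. ∎

## B. Lower bounds

Constants in this section depend only on $q,t,r$. We use two known results.

**Fact 1** (Ref. [4], Theorem 3). *Fix $t\ge2$ and let $O$ be Hermitian and unitary. Any $(t-1)$-replica protocol that estimates $\mathrm{tr}(O\rho^t)$ to error $(2t)^{1-t}/10$ with probability $0.9$ needs $\Omega(\sqrt d)$ copies.*

**Fact 2** (Bombieri's inequality in Gaussian form [16]). *Let $P,Q$ be homogeneous holomorphic polynomials and let $z$ be a standard complex Gaussian vector. Then $\mathbb E|P(z)Q(z)|^2\ge\mathbb E|P(z)|^2\;\mathbb E|Q(z)|^2$.*

Fact 1 with $O=I$ settles the case $r<t$, so we assume $r\ge t$. By padding, a protocol with $T$ copies can be taken to have $T$ rounds of exactly $r$ copies each. Internal randomness is absorbed into the measurements. We write sums over outcomes; continuous outcomes change only the notation.

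### 1. The hard ensemble

Let $m=2^t$ and $\lambda_i=\alpha i$ for $i=1,\dots,m$, with $\alpha$ fixed by $\sum_i\lambda_i=1/2$. Let $s_i=\pm1$ be the parity of the lowest $t-1$ binary digits of $i-1$. This is Prouhet's classical construction. With $(\mathsf Df)(x)=f(x+1)$,

$$\sum_is_if(i)=\Big[(1+\mathsf D^{2^{t-1}})\prod_{j=0}^{t-2}(1-\mathsf D^{2^j})f\Big](1).$$

Each factor in the product annihilates constants and lowers the degree of any other polynomial by exactly one. Hence

$$\sum_is_i\lambda_i^e=0\quad(0\le e\le t-2),\qquad\theta:=\alpha\sum_is_i\lambda_i^{t-1}\ne0.\tag{B1}$$

For $u\ne0$, put $H_u=(\zeta W_u+\bar\zeta W_u^\dagger)/2$, with a phase $\zeta$ chosen so that $\zeta^2\,\mathrm{tr}(W_u^2)\ge0$. Then $H_u$ is Hermitian and traceless, $\|H_u\|\le1$, and $h_u:=\mathrm{tr}(W_uH_u)/d$ satisfies $|h_u|\ge1/2$.

For $\xi\in[0,1]$, let $x_i=\xi s_i/i$, so that $\lambda_ix_i=\alpha\xi s_i$. Draw independent centered complex Gaussian vectors $g_i$ with covariances $\Gamma_i=(I+x_iH_u)/d$, and set

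$$\tilde\rho=\frac I{2d}+\sum_i\lambda_i|g_i\rangle\langle g_i|,\qquad Y=\mathrm{tr}\,\tilde\rho,\qquad\rho=\tilde\rho/Y.\tag{B2}$$

The state is drawn once and stays fixed during the experiment.

**Lemma 1.** *With probability $1-O(d^{-1/3})$, $o_t(u)=h_u\xi\theta+O(d^{-1/3})$.*

*Proof.* The numbers $\langle g_i|g_j\rangle$ and $\langle g_i|W_u|g_j\rangle$ have means $\delta_{ij}$ and $\delta_{ij}x_ih_u$, and variances at most $2/d$. By Chebyshev's inequality, with the stated probability all of them lie within $d^{-1/3}$ of their means.

Let $A=\sum_i\lambda_i|g_i\rangle\langle g_i|$. Then $\mathrm{tr}(W_uA^t)$ is a fixed polynomial in these numbers. Its value at the means is $h_u\sum_i\lambda_i^tx_i=h_u\xi\theta$. Finally, $Y=1+O(d^{-1/3})$, and $\|\tilde\rho^t-A^t\|_1=O(1/d)$ because $t\ge2$. ∎

### 2. Reduction to independent rounds

Let $B_u=\mathbb E\,\tilde\rho^{\otimes r}$. Since $\mathbb EY=1$ and $\tilde\rho\succeq I/(2d)$, we have $\mathrm{tr}B_u\ge1$ and $B_u\succeq(2d)^{-r}I$.

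Let $p_u$ be the law of the protocol's transcript on the ensemble (B2). Let $\bar p_u$ be its law when every round instead receives an independent copy of $B_u/\mathrm{tr}B_u$. The next lemma is a Gaussian version of the indistinguishability principle of Refs. [4,5].

**Lemma 2.** *If $N=rT\le d/4$, then $\|p_u-\bar p_u\|_1\le2\,(e^{2N^2/d}-1)^{1/2}$.*

*Proof.* A transcript $\ell$ corresponds to a product $F_1\otimes\dots\otimes F_T$ of POVM elements. Define

$$\tilde p(\ell)=\mathbb E\prod_j\mathrm{tr}(F_j\tilde\rho^{\otimes r}),\qquad\Delta=\mathbb E|Y^N-1|.$$

Then $\|\tilde p-p_u\|_1\le\Delta$.

Write $g_i=\Gamma_i^{1/2}z_i$ with $z=(z_1,\dots,z_m)$ standard. Expand $\tilde\rho^{\otimes r}$ using Eq. (B2), and decompose $F_j$ and $I$ into rank-one terms. This writes $\mathrm{tr}(F_j\tilde\rho^{\otimes r})$ as a sum of squared moduli of homogeneous holomorphic polynomials in $z$. Applying Fact 2 repeatedly to each term of the product gives

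$$\tilde p(\ell)\ge\prod_j\mathrm{tr}(F_jB_u)\ge\bar p_u(\ell).$$

Hence $\|\tilde p-\bar p_u\|_1=\mathbb EY^N-1\le\Delta$.

It remains to bound $\Delta$. We have $Y=\frac12+\sum_k\mu_kE_k$, where the $E_k$ are independent unit exponential variables, $0\le\mu_k\le1/d$ and $\sum_k\mu_k=1/2$. Using $-x-\ln(1-x)\le x^2$ on $[0,1/2]$,

$$\mathbb EY^{2N}\le\mathbb Ee^{2N(Y-1)}\le\exp\Big(\sum_k(2N\mu_k)^2\Big)\le e^{2N^2/d}.$$

Since $\mathbb EY^N\ge1$, we obtain $\Delta^2\le e^{2N^2/d}-1$. ∎

### 3. Information gained in one round

For $J\subseteq[r]$, let $H_u^J$ act as $H_u$ on the replicas in $J$ and as the identity elsewhere. Wick's formula sums over the permutations that preserve the index $i$ on each replica. It gives

$$B_u=d^{-r}\sum_{\pi\in S_r}\sum_{J\subseteq[r]}c(\pi,J)\,\pi H_u^J.\tag{B3}$$

The coefficient $c(\pi,J)$ is a product over the cycles of $\pi$. A cycle with $k$ positions in $J$ and $e$ positions outside $J$ contributes

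$$\sum_i\lambda_i^{k+e}x_i^k=(\alpha\xi)^k\sum_is_i^k\lambda_i^e.\tag{B4}$$

The one exception is a fixed point outside $J$, which contributes $1$ because of the term $I/(2d)$. In particular, $|c(\pi,J)|\le\xi^{|J|}$. The terms with $J=\emptyset$ sum to an operator $B_*$, which equals $B_u$ at $\xi=0$ and does not depend on $u$.

Call a term *resonant* if $|J|$ is a positive multiple of $q$.

**Lemma 3.** *If $t\le r<R(q,t)$, every resonant term vanishes. If $r\ge R(q,t)$, every nonzero resonant term has $|J|\ge\kappa$.*

*Proof.* Suppose that $q$ is odd, $r<q+t-1$ and $|J|=q$. Some cycle has odd $k$, and this cycle has $e\le r-q\le t-2$. Its factor (B4) vanishes by Eq. (B1). This proves the second claim.

If $t\le r<R(q,t)$, then either $q$ is even and $r<q$, or $q$ is odd and $r<\min\{q+t-1,2q\}$. In the first case there is no resonant term. In the second only $|J|=q$ is possible, and those terms vanish. ∎

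**Lemma 4.** *Let $V_u$ be as in Eq. (3), with $q\nmid k$. For unit vectors $\phi,\phi'$ and uniform $u\in\mathbb Z_q^{2n}$,*

$$\mathbb E_u|\langle\phi'|V_u|\phi\rangle|^2\le2^{-n}.$$

*Proof.* The state $\chi=\mathbb E_uV_u|\phi\rangle\langle\phi|V_u^\dagger$ commutes with every $V_v$, and it suffices to show $\|\chi\|\le2^{-n}$. The operators $V_{(a,0)}$ represent $\mathbb Z_q^n$. Let $\Pi_c$, $c\in\mathbb Z_q^n$, be their joint spectral projectors.

By Eq. (3), conjugation by $V_{(0,b)}$ shifts $c$ by $\pm kb$. Thus $\mathrm{tr}(\Pi_c\chi)$ is constant on the cosets of $k\mathbb Z_q^n$, each of which has at least $2^n$ elements. Since $\chi$ commutes with every $\Pi_c$, we get $\|\chi\|\le\max_c\mathrm{tr}(\Pi_c\chi)\le2^{-n}$. ∎

Now fix a POVM $\mathcal M=\{F\}$ on $r$ replicas and put $\mu(F)=\mathrm{tr}(F)/d^r$, so that $\sum_F\mu(F)=1$. Let $D_u$ be the sum of the terms of Eq. (B3) with $q\nmid|J|$, and define

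$$\varphi_{\mathcal M}(u)=\sum_F\frac{|\mathrm{tr}(FD_u)|^2}{\mu(F)}.$$

From here on $u$ is uniform over the nonzero labels, which costs at most a factor of two in Lemma 4. Each $H_u^J$ is an average of phases times operators $V_u$ with $k=|J|$. Decompose $F$ into rank-one terms $|\phi\rangle\langle\phi|$ and apply Lemma 4 with $\phi'=\pi^\dagger\phi$. Minkowski's inequality gives $\mathbb E_u|\mathrm{tr}(FD_u)|^2\le C2^{-n}\mu(F)^2$. Therefore, for every $\mathcal M$,

$$\mathbb E_u\,\varphi_{\mathcal M}(u)\le C2^{-n}.\tag{B5}$$

Next let $B,B'\succeq(2d)^{-r}I$ with $\mathrm{tr}B\ge1$. Let $P,P'$ be the outcome laws of $\mathcal M$ on the normalized states, and put $f=\mathrm{tr}(FB)$ and $f'=\mathrm{tr}(FB')$. Then

$$\mathrm{KL}(P\|P')\le\sum_F\Big(f\ln\frac f{f'}-f+f'\Big)\le\sum_F\frac{(f-f')^2}{f'}\le2^r\sum_F\frac{(f-f')^2}{\mu(F)}.\tag{B6}$$

For the first inequality, put $Z=\mathrm{tr}B$ and $Z'=\mathrm{tr}B'$. The sum equals $Z\,\mathrm{KL}(P\|P')$ plus the nonnegative quantity $Z\ln(Z/Z')-Z+Z'$. The second inequality uses $\ln x\le x-1$.

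By Lemma 3, the resonant terms contribute at most $C\xi^\kappa\mu(F)$ to $|\mathrm{tr}[F(B_u-B_*)]|$. The outcome laws for $B_u$ and $B_*$ thus satisfy

$$\mathrm{KL}(P_u\|P_*)\le C\big(\xi^{2\kappa}+\varphi_{\mathcal M}(u)\big).\tag{B7}$$

When $r<R(q,t)$, the term $\xi^{2\kappa}$ is absent, here and below.

### 4. Proof of the lower bounds in Theorem 1

Take $\epsilon_0\le|\theta|/8$ and $\xi=8\epsilon/|\theta|$. It suffices to treat $\epsilon\ge2^{-n/4}$, since the task only becomes harder as $\epsilon$ decreases. Suppose that a protocol succeeds with $T\le2^{n/4}$ rounds.

Let $\Lambda(\ell)$ be the set of labels whose estimate has modulus at least $2\epsilon$, replaced by the empty set if it has more than $d/\epsilon^2$ elements. Parseval's identity gives

$$\sum_v|o_t(v)|^2=d\,\mathrm{tr}(\rho^{2t})\le d,$$

so the replacement never occurs when the estimates are correct. By Lemma 1, $|o_t(u)|\ge3\epsilon$ with probability $1-o(1)$. Together with Lemma 2, this shows that $u\in\Lambda(\ell)$ with probability at least $0.8$ under $\bar p_u$, for large $n$.

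Call a round *exceptional for $u$* if its POVM has $\varphi_{\mathcal M}(u)>2^{-n/2}$. Let $\mathcal E$ be the event that $u\in\Lambda(\ell)$ or that some round is exceptional for $u$.

Let $\bar p_*$ be the transcript law when every round receives $B_*/\mathrm{tr}B_*$. Under this law the measurements are independent of $u$. Equation (B5) and Markov's inequality therefore give

$$\Pr_{u,\ \ell\sim\bar p_*}[\mathcal E]\le\frac{d/\epsilon^2}{d^2-1}+CT2^{-n/2}=O(2^{-n/4}).$$

Let $p'_u$ use the inputs of $\bar p_u$ before the first exceptional round, and those of $\bar p_*$ from that round on. The laws $p'_u$ and $\bar p_u$ agree on every transcript without an exceptional round. Hence $\mathcal E$ has probability at least $0.8$ under $p'_u$ as well.

We bound the relative entropy from below by data processing on $\mathcal E$, and from above by the chain rule and Eq. (B7):

$$0.8\cdot\frac n4\ln2-O(1)\le\mathbb E_u\,\mathrm{KL}(p'_u\|\bar p_*)\le CT\big(\xi^{2\kappa}+2^{-n/2}\big).$$

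Here $T2^{-n/2}\to0$. If $r<R(q,t)$, this is a contradiction for large $n$. Otherwise it gives $T=\Omega(n\epsilon^{-2\kappa})$. ∎

## C. Proof of Proposition 1

Take $q=2$, $r=2t-1$ and $\xi=1$. Build a second ensemble as in Sec. B, with $s_i$ replaced by the parity $s_i'$ of all $t$ binary digits of $i-1$. Now $\sum_is_i'\lambda_i^e=0$ for all $e\le t-1$. By the proof of Lemma 1, with probability $1-o(1)$ we have $|o_t(u)|\ge|\theta|/2-o(1)$ in the first ensemble and $|o_t(u)|=o(1)$ in the second.

We claim that the two expansions (B3) have the same coefficients whenever $|J|$ is even. If every cycle has even $k$, the factors (B4) do not depend on the signs. Otherwise at least two cycles have odd $k$. One of them has length at most $t-1$, hence $e\le t-2$, and its factor vanishes in both ensembles.

Thus $B_u-B'_u$ contains only terms with odd $|J|$, and the bound (B5) applies to it. For a nonadaptive protocol, condition on its randomness so that all POVMs are fixed. Equation (B6) then bounds the relative entropy between the two independent-round laws by $CT2^{-n}$, on average over $u$.

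Suppose that $T\le c2^{n/2}$ for a small constant $c$. By Pinsker's inequality and Lemma 2, the two actual transcript laws are within total variation distance $0.1$, on average over $u$. However, an estimate of $|o_t(u)|$ to error $|\theta|/8$ identifies the ensemble with probability $0.9-o(1)$. This is a contradiction. ∎

## D. Polynomial-time protocols

### 1. Few pivots suffice

We use the Hilbert–Schmidt inner product and define

$$G(u,v)=\langle a_v,a_u\rangle=\mathrm{tr}(W_u\rho W_v^\dagger\rho).$$

For pivots $v_1,\dots,v_L$, with repetitions allowed, let

$$C_L=\sum_i|a_{v_i}\rangle\langle a_{v_i}|,\qquad K_{ij}=\langle a_{v_i},a_{v_j}\rangle,\qquad(k_u)_i=G(u,v_i).$$

By the Woodbury identity,

$$\nu_L(u):=\langle a_u,(1+C_L)^{-1}a_u\rangle=w(u)-k_u^\dagger(I+K)^{-1}k_u.\tag{D1}$$

The next lemma adapts the information-gain argument of kernel regression [17].

**Lemma 5.** *For $0<\eta\le1$ there is an integer $L_\eta=O(\eta^{-3}\log(2/\eta))$, with $L_\eta\ge1/\eta$, such that the following holds for every $\rho$. If $\nu_{i-1}(v_i)\ge\eta$ for $i=1,\dots,L$, then $L\le L_\eta$.*

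*Proof.* Let $\Pi$ project onto the eigenvalues of $\rho$ above $\eta/8$. The projection $\mathcal P(A)=\Pi A\Pi$ has rank at most $64/\eta^2$, and

$$\|(1-\mathcal P)a_u\|_2^2\le\|(I-\Pi)a_u\|_2^2+\|a_u(I-\Pi)\|_2^2\le\eta/4.$$

The matrix determinant lemma, followed by Fischer's inequality for the blocks $\mathcal P$ and $1-\mathcal P$, gives

$$\frac{L\eta}2\le\sum_i\ln\big(1+\nu_{i-1}(v_i)\big)=\ln\det(1+C_L)\le\frac{64}{\eta^2}\ln(1+L)+\frac{L\eta}4.$$

Hence $L/\ln(1+L)\le256\eta^{-3}$. ∎

We also use a circuit from the appendix of Ref. [9]. On two replicas, apply a controlled swap, then a controlled $W_v$ on the first replica, and discard that replica. The control qubit and the second replica are left in the state

$$\Omega_v=\frac12\begin{pmatrix}\rho&\rho W_v^\dagger\rho\\ \rho W_v\rho&\rho\end{pmatrix}.$$

With $Q_u=2|1\rangle\langle0|\otimes W_u$, we have $\mathrm{tr}(Q_u\Omega_v)=G(u,v)$.

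### 2. Proof of Theorem 2(a)

**Fact 3** (Ref. [14], Theorem 1). *The expectation values of any $M\ge2$ Pauli operators on an $n$-qubit state can be estimated to error $\zeta$, with probability $1-\delta$, by two-copy measurements on $O(\zeta^{-4}\log M\log(M/\delta))$ copies, in time $\mathrm{poly}(n,M,1/\zeta,\log(1/\delta))$.*

Replace the $W_u$ by the Hermitian Pauli operators $P_u$ of the list, so that $G$ and $o_t$ are real. Put $\eta=\epsilon^2/8$ and $\zeta=\epsilon^2/(160L_\eta^2)$. We estimate three kinds of data to error $\zeta$, always on fresh copies and with total failure probability at most $0.1$:

1. All $w(u)$, by Bell sampling on two replicas.
2. For each pivot $v$, all $G(u,v)=\mathrm{tr}[(X\otimes P_u)\Omega_v]$, by Fact 3 applied to $\Omega_v$. This takes four replicas.
3. For each pivot $v$, the single value $o_t(v)$, on signed copies. This takes $t$ replicas.

Let $\mathbf o=(o_t(v_i))_i$. Since $o_t(u)=\langle\rho^{t-1},a_u\rangle$, the Woodbury identity and Cauchy–Schwarz give

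$$\big|o_t(u)-k_u^{\mathsf T}(I+K)^{-1}\mathbf o\big|=\big|\langle\rho^{t-1},(1+C_L)^{-1}a_u\rangle\big|\le\nu_L(u)^{1/2}.\tag{D2}$$

These formulas are stable. For $1\le L\le L_\eta$, the symmetrized estimate $\hat K$ satisfies $\|\hat K-K\|\le L\zeta\le1/2$. Hence

$$\|(I+\hat K)^{-1}\|\le2,\qquad\|(I+\hat K)^{-1}-(I+K)^{-1}\|\le2L\zeta.$$

The vectors $k_u$ and $\mathbf o$ have norm at most $\sqrt L$ and error at most $\sqrt L\,\zeta$. Both $\nu_L(u)$ and the predictor in Eq. (D2) are therefore computed to error $10L^2\zeta\le\epsilon^2/16$.

Start with no pivots. While some label has a computed value of $\nu_L$ above $3\epsilon^2/16$, append it as a pivot. Its true value exceeds $\eta$, so by Lemma 5 there are at most $L_\eta$ pivots; we abort if this bound is exceeded. At termination, $\nu_L(u)\le\epsilon^2/4$ for all $u$. The computed predictor then has error at most $\epsilon/2+\epsilon^2/16\le\epsilon$. The resource bounds follow because $L_\eta$ and $1/\zeta$ are polynomial in $1/\epsilon$. ∎

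### 3. Proof of Theorem 2(b)

It suffices to replace step 2 of Algorithm 1. As in Ref. [7], we build the references by online learning, but we keep one learner for each pivot.

**Fact 4** (Ref. [18], Theorem 1). *For an unknown $D$-dimensional state $\Omega$, there is a learner that maintains a hypothesis state, initially $I/D$, in time $\mathrm{poly}(D,1/\gamma)$ per step. Suppose it receives effects $E$, each followed by an estimate of $\mathrm{tr}(E\Omega)$ accurate to $\gamma/6$. Then its prediction is wrong by more than $\gamma/2$ on at most $O(\gamma^{-2}\log D)$ of them.*

Put $\eta=\epsilon^2/3$, $L_*=L_{\eta/2}$ and $\gamma=(\eta/(32L_*))^{1/2}$, so that $4\gamma\le\eta$. The learner for pivot $v$ has target $\Omega_v$ and hypothesis $\hat\Omega_v$. Call $u$ *covered* if $|\mathrm{tr}(Q_u\hat\Omega_v)|\ge\gamma$ for some pivot $v$.

While some $u\in\mathcal S$ is not covered, estimate $G(u,v)$ to error $\gamma/10$ for all pivots $v$, by measuring $W_u\otimes W_v^\dagger$ on signed pairs. If all estimates have modulus below $3\gamma$, add $u$ as a pivot and also estimate $G(u,u)=w(u)\ge4\gamma$.

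In either case, some pivot now has an estimate of modulus at least $3\gamma$ and a prediction of modulus below $\gamma$. Their real or imaginary parts differ by more than $\sqrt2\gamma$. Let $Q$ be the corresponding Hermitian part of $Q_u$, which has norm one. Feed the effect $(I+Q)/2$ and its estimate to that learner. Its error on this effect exceeds $(\sqrt2-0.1)\gamma/2>\gamma/2$.

A new pivot has $|G(u,v)|\le4\gamma$ with all earlier pivots. While there are at most $L_*$ of them, Eq. (D1) gives $\nu_L(u)\ge\eta-16L_*\gamma^2=\eta/2$. By Lemma 5, there are never more than $L_*$ pivots. By Fact 4, the loop ends after $O(L_*\gamma^{-2}\log d)$ iterations. We abort beyond this bound, and a union bound makes all estimates correct with probability $0.99$.

Finally, for $j=0,1,2,3$ let $|e_j\rangle=(|0\rangle+i^j|1\rangle)/\sqrt2$ and $\sigma_{v,j}=\langle e_j|\hat\Omega_v|e_j\rangle$. These operators are positive, have trace at most one, and satisfy

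$$\mathrm{tr}(Q_u\hat\Omega_v)=\sum_ji^{-j}\,\mathrm{tr}(W_u\sigma_{v,j}).$$

Draw $\sigma$ uniformly from the nonzero $\sigma_{v,j}$, after normalization. Every $u\in\mathcal S$ is covered, so $\beta_u\ge\gamma^2/(64L_*)$. By Eq. (A2), the readout takes $\mathrm{poly}(n,1/\epsilon)$ rounds. All computations and state preparations take time $\mathrm{poly}(d,1/\epsilon)$. ∎
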